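# Joint estimation of states and dynamics in compressible state-space models at the optimal rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear state-space models with $s$-sparse innovations, an unknown $p\times p$ transition matrix, and $n\ll p$ measurements per frame. The transition matrix may be any strict contraction, so the states are in general dense. For a fixed contraction factor and $n\gtrsim s\log(ep/s)$, we give a recursive filter that recovers the states from any initialization. Without noise, its squared error summed over all time is finite and of optimal order. For independent random spikes, a second recursion identifies the transition matrix to accuracy $\alpha$ in polynomial time from $O((p^2/n)\log(1/\alpha))$ frames. At constant accuracy this is a bounded number of scalar measurements per unknown entry, which is optimal. With Gaussian innovations, order $p^3/n^2$ frames would be necessary. Both guarantees are stable under measurement noise and dense perturbations of the innovations.

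## I. Introduction

Calcium imaging, network fault detection and dynamic medical imaging all produce time series in which a few abrupt events per frame are propagated by linear dynamics. The classical tools, Kalman filtering and Expectation-Maximization (EM) [2], do not exploit the rarity of these events. Dynamic compressed sensing (CS) does, and needs a number of measurements per frame governed by the number of events [3]–[7]. Kazemipour, Liu, Kanold, Wu and Babadi [1] formulated the compressible state-space model and stressed that its dynamics are seldom known. They proposed nested EM algorithms to estimate the states and the dynamics together. Their stability theorem, however, assumes a known scalar transition parameter. The guarantees of [3]–[7] also take the dynamics as given.

Unknown dynamics make the problem circular. A dense transition matrix produces states that are sparse in no known basis, so recovering them requires the matrix. Estimating the matrix by regression requires the states. Earlier work has mostly avoided this circle in one of two ways. The first is to observe the states in full, in which case sparse inputs permit exact identification [8], [9]. The second is to estimate lagged covariances from compressed or missing data [10]–[12]. The error bounds then decay as $T^{-1/2}$ in the number $T$ of frames, even without measurement noise, and the cost of compression is at least quadratic in $p/n$. Online methods have also been analyzed, through regret bounds of order $\sqrt T$ [13] or under loop-gain conditions [14].

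This paper solves the joint problem for an arbitrary strictly contractive transition matrix. We prove a global guarantee for state recovery, geometric convergence to the transition matrix, and matching lower bounds. The cost of compression is linear in $p/n$, so the total number of scalar measurements does not grow as the frames are compressed. To our knowledge, no earlier method is guaranteed to recover both dense states and unknown dynamics at the CS measurement rate.

We use several known ideas. Sparse recovery from a prediction residual goes back to [3], and thresholds proportional to the residual norm are standard in message passing [17]. The parameter update and its energy argument come from output-error identification [15], [16]. Clipped residuals are due to Huber [18], and random column signs were used in [19]. The main new step is an inequality showing that compressive soft thresholding preserves the energy argument, whatever the spike amplitudes.

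Section II sets up the model, and Section III states the results and algorithms. Section IV specializes them to calcium imaging, and Section V concludes. Full proofs are in the appendices.

## II. Notation and Problem Formulation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_0$ for the number of nonzero entries. The vector $w_{-j}$ is $w$ without its $j$th entry. The map $\psi_\lambda$ clips each entry to $[-\lambda,\lambda]$, and $\operatorname{soft}_\lambda(z)=z-\psi_\lambda(z)$. The restricted isometry constant $\delta_r(F)$ is the least $\delta$ such that $|\|Fz\|^2-\|z\|^2|\le\delta\|z\|^2$ for all $r$-sparse $z$. The letters $c,C$ denote positive absolute constants.

The model is
$$
x_t=\Theta x_{t-1}+w_t+\xi_t,\qquad y_t=A_tx_t+v_t,\qquad v_t\sim\mathcal N(0,\sigma^2I_n). \tag{1}
$$
The compressible innovation has a sparse part $w_t$, the spikes, and a square-integrable remainder $\xi_t$. The matrix $\Theta$ is unknown. We are given bounds $\|\Theta\|\le\rho<1$ and $\|x_t\|\le B$, and we set $\tau=1/(1-\rho)$. Let $\mathcal F_{t-1}$ contain the whole history through time $t-1$, together with $\xi_t$.

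**Assumption 1.** Almost surely $\|w_t\|_0\le s$, and the probabilities
$$
q_{tj}=\mathbb P\big(w_{tj}\ne0\mid\mathcal F_{t-1},w_{t,-j}\big)
$$
satisfy $q_{tj}\le q$ and $\sum_jq_{tj}\le s$.

For example, given the past, the coordinates may be independent with history-dependent laws, conditioned on having at most $s$ spikes. The amplitude laws may be chosen by an adversary who knows the current estimation error. No symmetry, stationarity or minimum amplitude is required.

Let $n=3m$ and $\epsilon^2=m\sigma^2$. For a sufficiently large absolute constant $C_0$, we take
$$
k=\lceil C_0s\tau(1+q\tau)\rceil,\qquad C_0k\log(ep/s)\le m\le p/3. \tag{2}
$$
The matrix $A_t$ stacks three $m\times p$ blocks $FD_t$, $G_t$ and $H_t$:

- $F$ is fixed, with $\delta_{13k}(F)\le1/10$. Under (2), a normalized Gaussian matrix qualifies with high probability [20].
- $D_t$ is diagonal, with independent uniform signs.
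- $G_t$ and $H_t$ have independent $\mathcal N(0,1/m)$ entries.

The variables $D_t,G_t,H_t,v_t$ are independent of each other and of $(\mathcal F_{t-1},w_t)$. We denote the corresponding blocks of $y_t$ by $y_t^F,y_t^G,y_t^H$. The design is nonadaptive. For fixed $\rho$, condition (2) is the static CS rate $n\gtrsim s\log(ep/s)$.

Prior knowledge is expressed by a linear space $\mathcal L$ of matrices containing $\Theta$, with orthogonal projector $\mathcal P$. Writing $\mathbf 1_j$ for the $j$th basis vector, put
$$
d_{\mathcal L}=\max_{\|\phi\|=1}\sum_{j=1}^p\|\mathcal P(\mathbf 1_j\phi^\top)\|_F^2,\qquad \nu=2\min(1,d_{\mathcal L})+\frac{d_{\mathcal L}}m .
$$
With no prior knowledge, $d_{\mathcal L}=p$ and $\nu\le5p/n$.

## III. Theoretical Results and Algorithm Development

### A. Recovery Guarantees

**Theorem 1 (Stable State Recovery with Unknown Dynamics).** *There is an absolute constant $q_0\in(0,1/4]$ with the following property. Suppose that (2) and Assumption 1 hold with $q\le q_0$. For any initialization $\hat x_0\in\mathbb R^p$, $\hat\Theta_0\in\mathcal L$, the errors $e_t=x_t-\hat x_t$ of the filter (4)–(6) satisfy, for all $T\ge1$,*
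$$
\begin{aligned}
\sum_{t=1}^T\mathbb E\|e_t\|^2+2\rho\tau\,\mathbb E\|e_T\|^2\le{}&4\tau^2\nu B^2\|\Theta-\hat\Theta_0\|_F^2+2\rho\tau\|e_0\|^2\\
&+2T\epsilon^2+4\tau^2\sum_{t=1}^T\mathbb E\|\xi_t\|^2 .
\end{aligned}\tag{3}
$$

**Remarks:** The first term on the right is the entire cost of not knowing $\Theta$, and it does not depend on $T$. The last two terms are the noise and compressibility terms, as in [1, Theorem 1]. If they vanish, then $\sum_t\|e_t\|^2<\infty$ almost surely. No excitation is assumed, and $\Theta$ need not be identifiable.

***Proof Sketch.*** The parameter error decreases whenever $e_t$ correlates with the prediction error caused by $\Theta-\hat\Theta_{t-1}$. A spike can reverse this correlation by cancelling a large prediction error. We compare each such configuration with the one in which that spike is deleted. The latter is much more likely, and soft thresholding gives it a gain that covers the loss. See Appendix A.

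Identifying $\Theta$ requires that every coordinate be excited.

**Assumption 2.** The vectors $w_t$ are i.i.d. with independent coordinates. With $q=s/(2p)\le q_0$ and some $\beta\in(0,1]$,
$$
|w_{tj}|\le1,\qquad \mathbb P(w_{tj}\neq0)\le q,\qquad \mathbb Ew_{tj}^2\ge\beta q .
$$
Also $x_0=0$, and $(\xi_t)$ is a fixed sequence with $\|\xi_t\|\le\epsilon_\xi\le\sqrt s$.

Nonnegative spikes and unequal firing rates are allowed. Below, $c_*,C_*$ denote positive constants that depend only on $\tau$ and $1/\beta$, and do so polynomially.

**Theorem 2 (Global Identification).** *Suppose that (2) and Assumption 2 hold. Let $L\ge1$, $\delta\in(0,1/2)$, and*
$$
N\ge C_*\Big(\frac{p^2}n+p\log\frac{pL}\delta\Big),\qquad T=2NL,\qquad s\ge6\log\frac{2T}\delta .
$$
*Run the nested algorithm of Section III-B for $L$ epochs of $2N$ frames. There is an event $\mathcal G$ of probability at least $1-\delta$ such that*
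$$
\mathbb E\,1_{\mathcal G}\bigg[\frac{\|\Theta^{(L)}-\Theta\|_F^2}p+\frac1{Ns}\sum_{t=T-2N+1}^T\|e_t\|^2\bigg]\le C_*\Big(e^{-c_*L}+\frac{\epsilon^2+\epsilon_\xi^2}s\Big).
$$

**Remarks:** Suppose that $n\le p/\log(pL/\delta)$ and that there is no noise. Then $O((p^2/n)\log(1/\alpha))$ frames give accuracy $\alpha$ for the matrix and the states, and hence for the spikes $x_t-\Theta x_{t-1}$. This amounts to $O(p^2\log(1/\alpha))$ scalar measurements, whatever the compression ratio. With noise, the bound settles at the order of the noise-to-signal ratio.

***Proof Sketch.*** By Theorem 1, the average state error over an epoch is small compared with the parameter error at its start. A robust regression step on the estimated states then contracts the parameter error. See Appendix B.

**Theorem 3 (Lower Bounds).** *Let $p$ be even, $1\le n\le p/64$, $1\le s\le p$, $x_0=0$, $\xi_t=0$ and $\sigma=0$. In each case below, for every sensing scheme and estimator, the stated bound holds for some $\Theta$ with $\|\Theta\|\le1/2$. In (i) and (ii), $A_t$ may depend on past observations.*

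*(i) Let the $w_t$ be i.i.d., with independent entries equal to each of $\pm1$ with probability $s/(4p)$ and to zero otherwise, conditioned on $\|w_t\|_0\le s$. For causal estimators, $\sum_{t\ge1}\mathbb E\|\hat x_t-x_t\|^2\ge csp^2/n$.*

*(ii) For any i.i.d. innovations and $T\le p^2/(8n)$, we have $\mathbb E\|\hat\Theta-\Theta\|_F^2\ge cp$.*

*(iii) For i.i.d. innovations $w_t\sim\mathcal N(0,I)$ and nonadaptive sensing, the bound in (ii) persists for $T\le cp^3/n^2$.*

**Remarks:** With $\rho=1/2$, $B=2\sqrt s$ and zero initialization, Theorem 1 gives total error $O(sp^2/n)$, which matches (i). Theorem 2 matches (ii) at constant accuracy. Part (iii) is a bound of the type studied in [10], [11], included for comparison. It shows that the saving of a factor $p/n$ comes from the sparsity of the innovations. The proofs are in Appendix C.

### B. Fast Solution via Two Nested Recursions

The inner recursion is a causal filter with three steps per frame.

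**Prediction Step:** Let $\phi_t$ be the projection of $\hat x_{t-1}$ onto the ball of radius $B$, and set
$$
\bar x_t=\hat\Theta_{t-1}\phi_t. \tag{4}
$$

**Spike Step:** Run $12k$ iterations of orthogonal matching pursuit (OMP) with matrix $FD_t$ and data $y_t^F-FD_t\bar x_t$. Let $z_t^0$ retain the $k$ largest entries of the output. Set
$$
\begin{gathered}
r_t=y_t^G-G_t(\bar x_t+z^0_t),\qquad \lambda_t=\|r_t\|/\sqrt k,\\
\hat w_t=\operatorname{soft}_{\lambda_t}(z_t^0+G_t^\top r_t),\qquad \hat x_t=\bar x_t+\hat w_t .
\end{gathered}\tag{5}
$$

**Parameter Step:** With $\eta=1/(2\tau\nu B^2)$, set
$$
g_t=H_t^\top(y_t^H-H_t\hat x_t),\qquad \hat\Theta_t=\hat\Theta_{t-1}+\eta\,\mathcal P(g_t\phi_t^\top). \tag{6}
$$

Apart from applying $\mathcal P$, a frame costs $O(p^2+knp)$ operations. The filter does not need to know $\sigma$.

The filter alone need not identify $\Theta$. If just one row of $\hat\Theta_t$ is wrong, the spike step can absorb the prediction error and leave $g_t=0$. The outer recursion removes such errors.

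For the outer recursion take $\mathcal L=\mathbb R^{p\times p}$, $B=2\tau\sqrt s$, $\Theta^{(0)}=0$ and $\hat x_0=0$. Put
$$
M=\sqrt{Nq},\qquad\kappa=9\tau,\qquad\gamma=\beta/1000,\qquad\mathcal D=\{2,1,\tfrac12,\dots,2^{-L}\}.
$$
Epoch $l$ consists of two steps.

**Filtering Step:** Run (4)–(6) for $2N$ frames, starting from $\Theta^{(l-1)}$ and the latest state estimate. Index the estimates within the epoch as $\hat x_0,\dots,\hat x_{2N}$.

**Correction Step:** Put $\hat x'_t=\hat x_{t+N}-\hat x_t$, which symmetrizes the spikes, and form
$$
\hat X=[\hat x_0',\dots,\hat x'_{N-1}],\qquad R=[\hat x'_1,\dots,\hat x'_N]-\Theta^{(l-1)}\hat X .
$$
Let $\bar X$ be $\hat X$ with its singular values clipped at $\kappa M$. For each row $R_i$ of $R$, viewed as a column vector, and each $\lambda\in\mathcal D$, compute
$$
f_i(\lambda)=M^{-2}\bar X\psi_\lambda(R_i).
$$
Call $\lambda$ *admissible* for row $i$ if $\|f_i(\lambda)\|\ge\gamma\lambda/2$. Let $f_i=f_i(\lambda_i)$ for the largest admissible $\lambda_i$, or $f_i=0$ if there is none. Add $\gamma f_i/(36\kappa^4)$ to row $i$ of $\Theta^{(l-1)}$. Clip the singular values of the result at $1$ to obtain $\Theta^{(l)}$. This step costs $O(Lp^2N)$ operations.

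## IV. Application to Calcium Imaging Models

In calcium imaging, $x_t$ holds the concentrations and $w_t\ge0$ the spikes. The table bounds the first term of (3) for three models of the dynamics.

| Unknown dynamics | $d_{\mathcal L}$ | Total cost of learning |
|---|---|---|
| Common decay $\theta I$, as in [1] | $1/p$ | $12\tau^2B^2(\theta-\hat\theta_0)^2$ |
| One decay rate per neuron | $1$ | $12\tau^2B^2\sum_j(\theta_j-\hat\theta_{0j})^2$ |
| Arbitrary linear coupling | $p$ | $20\tau^2B^2(p/n)\lVert\Theta-\hat\Theta_0\rVert_F^2$ |

For unknown decay rates, this cost does not depend on the compression ratio. For an unknown network, Theorem 2 shows that faster frames with fewer measurements each do not increase the order of the total measurement budget. These are consequences of the model; we report no experiments.

## V. Conclusions

Sparse innovations allow the states and the transition matrix to be recovered together from compressive measurements. Recovery is global, takes polynomial time, and has optimal dependence on $p$ and $n$ at fixed $\rho$, $\beta$ and accuracy.

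Three limitations remain. We assume $\|\Theta\|<1$, which is stronger than spectral radius below one. Condition (2) grows with $\tau$, and we do not claim that this dependence is optimal. With noise, Theorem 2 gives stability, but not consistency as $T\to\infty$.

## Appendix A: Proof of Theorem 1

**Lemma 1.** *Fix $u\in\mathbb R^p$. Let $w$ be square integrable and satisfy Assumption 1, with trivial past and $q\le q_0$. Let $\hat w$ be the output of the spike step when $x_t-\bar x_t$ equals $z=u+w$, and put $e=z-\hat w$. Under (2),*
$$
\mathbb E\langle e,u\rangle\ge\mathbb E\|e\|^2-\frac{\mathbb E\|e\|^2+\epsilon^2}{4\tau}.
$$

*Proof.* We drop the index $t$. Let $S$ be the support of $w$, and let $\operatorname{tail}(z)$ be the Euclidean distance from $z$ to the $k$-sparse vectors. Define
$$
h=z-z^0,\qquad\ell^2=\frac{\|h\|^2+\epsilon^2}k,\qquad\Lambda^2=\Lambda(z)^2=\frac{\operatorname{tail}(z)^2+\epsilon^2}k .
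$$

*Step 1: the first block.* We use the following result [20, Theorem 6.25]. If $\delta_{13k}(\Phi)\le1/10$ and $z'$ is $k$-sparse, then $12k$ iterations of OMP on $\Phi z'+v'$ leave a residual of norm at most $C\|v'\|$.

Apply it with $\Phi=FD$, with $z'$ a best $k$-term approximation of $z$, and with $v'=FD(z-z')+v^F$. By the restricted isometry property, the OMP output lies within $C\|v'\|$ of $z'$. Keeping its $k$ largest entries at most doubles this distance. The random signs give $\mathbb E[\|v'\|^2\mid w]\le1.1\operatorname{tail}(z)^2+\epsilon^2$. Since $z^0$ is $k$-sparse, we obtain
$$
\ell\ge\Lambda,\qquad\mathbb E[\ell^2\mid w]\le C_1^2\Lambda^2. \tag{7}
$$

*Step 2: the second block.* Condition on $(w,h)$. We have $r=Gh+v^G$ and $\hat w=\operatorname{soft}_\lambda(z+\zeta)$, where $\zeta=G^\top r-h$. The variable $\lambda^2$ has the law of $\ell^2\chi_m^2/m$. Each $\zeta_j$ is a sum of $m$ independent centered products of two Gaussians, with subexponential norms at most $C\ell\sqrt k/m$. Bernstein's inequality [21] gives $\mathbb E\zeta_j^4\le C\ell^4$. It also shows that
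$$
\mathcal A_j=\{\ell/2\le\lambda\le2\ell,\ |\zeta_j|\le\ell/4\}
$$
fails with probability at most $4e^{-cm/k}$. By (2) and Cauchy–Schwarz, for large $C_0$,
$$
\mathbb P(\mathcal A_j)\ge\tfrac12,\qquad\mathbb E\big[|\zeta_j|(|z_j|+|\zeta_j|)1_{\mathcal A_j^c}\big]\le\frac s{16p}\,\ell(|z_j|+\ell). \tag{8}
$$

Since $e_j=\psi_\lambda(z_j+\zeta_j)-\zeta_j$, we always have
$$
|e_j|\le\lambda+|\zeta_j|,\qquad e_j\hat w_j\ge(\lambda-|\zeta_j|)|\hat w_j|. \tag{9}
$$
On $\mathcal A_j$ this gives $e_j\hat w_j\ge\frac\ell4(|z_j|-3\ell)_+$. Off $\mathcal A_j$, use $|\hat w_j|\le|z_j|+|\zeta_j|$ and (8). Because $|z_j|+\ell\le(|z_j|-3\ell)_++4\ell$, we get
$$
\mathbb E[e_j\hat w_j\mid w,h]\ge\frac\ell{16}(|z_j|-3\ell)_+-\frac s{4p}\ell^2 .
$$
Put $K=3C_1$. Then (7) and Jensen's inequality yield
$$
\mathbb E[e_j\hat w_j\mid w]\ge\frac\Lambda{16}(|z_j|-K\Lambda)_+-C\frac sp\Lambda^2. \tag{10}
$$

On $\mathcal A_j$, either $e_j=z_j$ or $|e_j|\ge\Lambda/4$. Hence
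$$
\mathbb E[\|e\|^2\mid w]\ge\frac12\sum_j\min\Big(z_j^2,\frac{\Lambda^2}{16}\Big)\ge\frac{\operatorname{tail}(z)^2}{32}.
$$
For the last inequality, if at least $k$ entries exceed $\Lambda/4$ in magnitude, the sum is at least $k\Lambda^2/16$. Otherwise it is at least $\operatorname{tail}(z)^2$. Therefore
$$
k\,\mathbb E\Lambda^2\le32(\mathbb E\|e\|^2+\epsilon^2). \tag{11}
$$

For $j\notin S$ we have $z_j=u_j$ and $u_j-e_j=\hat w_j$, so (10) bounds the contribution of $j$ to $\langle e,u-e\rangle$. For $j\in S$, (7) and (9) give
$$
\mathbb E[e_j(u_j-e_j)\mid w]\ge-C_2(\Lambda|u_j|+\Lambda^2).
$$
Summing over $j$,
$$
\mathbb E\langle e,u-e\rangle\ge\frac P{16}-C_2Q-Cs\,\mathbb E\Lambda^2, \tag{12}
$$
where
$$
P=\mathbb E\sum_{j\notin S}\Lambda(|u_j|-K\Lambda)_+,\qquad Q=\mathbb E\sum_{j\in S}\Lambda|u_j| .
$$

*Step 3: deleting a spike.* Since $q_j\le1/2$, every nonnegative function $Y$ of $w_{-j}$ satisfies
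$$
\mathbb E[Y1_{j\in S}]=\mathbb E[q_jY]\le2\,\mathbb E[q_jY1_{j\notin S}]. \tag{13}
$$
Let $b_j$ be the $k$th largest of the numbers $|z_i|$, $i\ne j$, and let $\Lambda_j=\Lambda(z-w_j\mathbf 1_j)$. Both are functions of $w_{-j}$, and $\Lambda_j=\Lambda$ when $j\notin S$.

If $|u_j|\ge b_j$, then $j$ can be counted among the $k$ largest entries of $z-w_j\mathbf 1_j$. Removing the same $k$ coordinates from $z$ shows that $\Lambda\le\Lambda_j$. In all cases, therefore,
$$
\Lambda|u_j|\le\Lambda_j(|u_j|-K\Lambda_j)_++K\Lambda_j^2+\Lambda|u_j|1_{|u_j|<b_j}.
$$
Sum over $j\in S$ and take expectations. By (13) and Assumption 1, the first two terms contribute at most $2qP$ and $2Ks\,\mathbb E\Lambda^2$. By Cauchy–Schwarz and (13), the third contributes at most
$$
(s\,\mathbb E\Lambda^2)^{1/2}\Big(2q\,\mathbb E\sum_{j\notin S}z_j^21_{|z_j|<b_j}\Big)^{1/2}\le\sqrt{2qsk}\;\mathbb E\Lambda^2 .
$$
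Here we used that an entry with $|z_j|<b_j$ is not among the $k$ largest, so the inner sum is at most $\operatorname{tail}(z)^2$.

Take $q_0=\min\{1/4,1/(32C_2)\}$. The terms involving $P$ in (12) then have a nonnegative sum, and (11) gives
$$
\mathbb E\langle e,u-e\rangle\ge-C\Big(\frac sk+\sqrt{\frac{qs}k}\Big)(\mathbb E\|e\|^2+\epsilon^2).
$$
This constant $C$ does not depend on $C_0$. By (2), the factor multiplying $\mathbb E\|e\|^2+\epsilon^2$ is at most $1/(4\tau)$ in magnitude once $C_0$ is large. ∎

*Proof of Theorem 1.* Put $\Delta_t=\Theta-\hat\Theta_t\in\mathcal L$, $V_t=\mathbb E\|\Delta_t\|_F^2$ and $a_t=\mathbb E\|e_t\|^2$. These are finite by induction, using (7), (9) and the moment formula below.

Conditionally on everything up to time $t$ except $H_t$ and $v_t^H$,
$$
\mathbb Eg_t=e_t,\qquad\mathbb Eg_tg_t^\top=\Big(1+\frac1m\Big)e_te_t^\top+\frac{\|e_t\|^2+\epsilon^2}mI .
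$$
The quadratic form $g\mapsto\|\mathcal P(g\phi_t^\top)\|_F^2$ has trace at most $B^2d_{\mathcal L}$ and norm at most $B^2\min(1,d_{\mathcal L})$. Thus $\mathbb E\|\mathcal P(g_t\phi_t^\top)\|_F^2\le\nu B^2(a_t+\epsilon^2)$. Expanding (6) gives
$$
\frac{V_{t-1}-V_t}{2\eta}\ge\mathbb E\langle e_t,\Delta_{t-1}\phi_t\rangle-\frac{a_t+\epsilon^2}{4\tau}. \tag{14}
$$

We have $x_t-\bar x_t=u_t+w_t$, where
$$
u_t=\Delta_{t-1}\phi_t+\Theta(x_{t-1}-\phi_t)+\xi_t
$$
is $\mathcal F_{t-1}$-measurable. Lemma 1 applies conditionally on $\mathcal F_{t-1}$. Projection onto the ball gives $\|x_{t-1}-\phi_t\|\le\|e_{t-1}\|$, so
$$
\mathbb E\langle e_t,\Theta(x_{t-1}-\phi_t)+\xi_t\rangle\le\frac\rho2(a_t+a_{t-1})+\frac{a_t}{4\tau}+\tau\,\mathbb E\|\xi_t\|^2 .
$$
Combining these bounds with (14) and $1-\rho=1/\tau$, we obtain
$$
\frac{V_{t-1}-V_t}{2\eta}\ge\frac{a_t}{4\tau}+\frac\rho2(a_t-a_{t-1})-\frac{\epsilon^2}{2\tau}-\tau\,\mathbb E\|\xi_t\|^2 .
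$$
Multiply by $4\tau$, sum over $t$, and use $V_T\ge0$. ∎

## Appendix B: Proof of Theorem 2

Let $\Omega$ be the event that $\|w_t\|_0\le s$ for all $t\le T$. Chernoff's bound gives $\mathbb P(\Omega^c)\le Te^{-s/6}\le\delta/2$. Let $x_t^c$ be the trajectory driven by the spikes alone, so that $\|x_t-x_t^c\|\le\tau\epsilon_\xi$.

Fix an epoch $l$ and use its local time index. Put $w_t'=w_{t+N}-w_t$ and $x_t'=x^c_{t+N}-x^c_t$, so that $x_t'=\Theta x'_{t-1}+w_t'$. Define
$$
W=[w_1',\dots,w_N'],\qquad X=[x'_0,\dots,x'_{N-1}],\qquad\Delta=\Theta-\Theta^{(l-1)},\qquad U=\Delta X .
$$
A subscript $i$ on a matrix denotes its $i$th row, viewed as a column vector. Let $d_i=\|\Delta_i\|\le2$ and $\mu=\gamma^2/(48\kappa^2)$.

**Lemma 2.** *The probability that $\Omega$ holds and one of the following fails, for some $i$ or some $\lambda\in\mathcal D$, is at most $\delta/(2L)$:*

*(a) $\|\psi_\lambda(W)\|\le4\lambda M$;*

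*(b) $\|X\|\le\kappa M$;*

*(c) $\|X\psi_\lambda(W_i)\|\le\mu\lambda M^2$;*

*(d) $\sum_{t:\,W_{it}=0}\min(U_{it}^2,d_i^2)\ge\gamma d_i^2M^2$.*

*Proof.* Condition on the history before the epoch, which fixes $\Delta$. The entries of $W$ are independent, symmetric and bounded by $2$, and each is nonzero with probability at most $2q$. Their variances lie in $[\beta q,2q]$, because $(\mathbb Ew_{tj})^2\le q\,\mathbb Ew_{tj}^2$.

Write $x'_t=x_t^0+\Theta^tx_0'$, where $x_t^0=\sum_{j=1}^t\Theta^{t-j}w'_j$. On $\Omega$,
$$
\|x_t^0\|\le2\tau\sqrt s,\qquad\sum_{t\ge0}\|\Theta^tx'_0\|\le2\tau^2\sqrt s\le\mu M/2. \tag{15}
$$
The last inequality, and also $M\ge1$, follow from $M^2=Ns/(2p)$ and $N\ge C_*p$.

(a) The columns of $\psi_\lambda(W)$ are independent, with second moment matrices at most $2q\lambda^2I$. Replace by zero any column of squared norm above $2s\lambda^2$. This changes nothing on $\Omega$. The matrix Chernoff inequality [22] states that independent matrices $0\preceq Y_t\preceq bI_p$ with $\|\sum\mathbb EY_t\|\le a$ satisfy
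$$
\mathbb P\Big(\big\|\textstyle\sum Y_t\big\|\ge8a\Big)\le p(e/8)^{8a/b}.
$$
With $a=2\lambda^2M^2$ and $b=2s\lambda^2$, the failure probability is at most $pe^{-cN/p}$.

(b) Taking $\lambda=2$ in (a) gives $\|W\|\le8M$. The matrix $[x_0^0,\dots,x^0_{N-1}]$ is a sum of column shifts of the matrices $\Theta^jW$, $j\ge0$. Its norm is therefore at most $8\tau M$. Now add (15).

(c) Consider the martingale
$$
\sum_tx^0_{t-1}1_{\|x^0_{t-1}\|\le2\tau\sqrt s}\,\psi_\lambda(W_{it}).
$$
Its increments have norm at most $b=2\tau\sqrt s\lambda$, and their conditional mean squared norms sum to at most $v=8\tau^2s\lambda^2M^2$. By the rectangular matrix Freedman inequality [23], its norm exceeds $a$ with probability at most
$$
(p+1)\exp\Big(-\frac{a^2/2}{v+ab/3}\Big).
$$
For $a=\mu\lambda M^2/2$ this is at most $(p+1)e^{-c_*N/p}$. By (15), the terms $\Theta^tx'_0$ add at most $\mu\lambda M^2/2$.

(d) Assume $d_i>0$, and put $a=\Delta_i/d_i$ and $Y=\langle a,w'_{t-1}\rangle$. Then $\beta q\le\mathbb EY^2\le1$ and
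$$
\mathbb EY^4\le4\,\mathbb EY^2+3(\mathbb EY^2)^2\le7\,\mathbb EY^2 .
$$
The inequality $\min(y,1)\ge y/14-y^2/196$ for $y\ge0$ gives $\mathbb E\min(Y^2,1)\ge\beta q/28$. By symmetry, shifting $Y$ by a constant loses at most a factor of two. The event $W_{it}=0$ is independent of the earlier columns and has probability at least $1/2$. Hence, for $t\ge2$,
$$
\mathbb E\big[1_{W_{it}=0}\min(\langle a,x^0_{t-1}\rangle^2,1)\,\big|\,w'_1,\dots,w'_{t-2}\big]\ge\beta q/112 .
$$
Apply the Chernoff lower-tail bound for adapted $[0,1]$-valued variables to the even indices $t$, of which there are at least $N/3$. The sum is at least $\beta M^2/672$, except with probability $e^{-c\beta M^2}$. Clipping is $1$-Lipschitz, so replacing $x_t^0$ by $x_t'$ lowers the square root of this sum by at most $\mu M/2$. This proves (d).

A union bound over the $p$ rows and $L+2$ thresholds completes the proof, since $N\ge C_*p\log(pL/\delta)$. ∎

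The next lemma is deterministic. In particular, it allows the state errors to depend on the spikes.

**Lemma 3.** *Suppose that (a)–(d) hold, and let $\mathcal E=\sum_{t=0}^{2N}\|\hat x_t-x_t^c\|^2$. With $c_1=\gamma^2/(144\kappa^4)$,*
$$
\|\Theta^{(l)}-\Theta\|_F^2\le(1-c_1)\|\Delta\|_F^2+C_*\big(\mathcal E/M^2+p\,4^{-L}\big).
$$

*Proof.* Write $R=W+U+Z$ and $E=X-\bar X$. Since $\|\Theta^{(l-1)}\|\le1$, we have $\|Z\|_F^2\le8\mathcal E$. Clipping singular values is the Frobenius projection onto a spectral norm ball. By (b), therefore, $\|E\|_F^2\le\|X-\hat X\|_F^2\le2\mathcal E$. Define
$$
\omega_i=\max\Big\{\frac{\|Z_i\|}M,\ \frac{\|E^\top\Delta_i\|}M,\ \max_{\lambda\in\mathcal D}\frac{\|E\psi_\lambda(W_i)\|}{M^2}\Big\}.
$$
Using $\|\Delta\|\le2$ and (a),
$$
\sum_i\omega_i^2\le\frac{\|Z\|_F^2+4\|E\|_F^2+16\|E\|_F^2\sum_{\lambda\in\mathcal D}\lambda^2}{M^2}\le\frac{C\mathcal E}{M^2}. \tag{16}
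$$

Fix $i$ and $\lambda$, and let $J=\psi_\lambda(R_i)-\psi_\lambda(W_i)$. Then $\|J\|\le M(\kappa d_i+\omega_i)$ and
$$
M^2f_i(\lambda)=X\psi_\lambda(W_i)-E\psi_\lambda(W_i)+\bar XJ .
$$
By (c),
$$
\|f_i(\lambda)\|\le\mu\lambda+\kappa^2d_i+2\kappa\omega_i. \tag{17}
$$

Since $\psi_\lambda$ is monotone, every term of $\langle U_i,\psi_\lambda(W_i+U_i)-\psi_\lambda(W_i)\rangle$ is nonnegative. For $d_i>0$, a term with $W_{it}=0$ equals
$$
\min(U_{it}^2,\lambda|U_{it}|)\ge\min(1,\lambda/d_i)\min(U_{it}^2,d_i^2).
$$
So (d) gives $M^{-2}\langle U_i,J\rangle\ge\gamma d_i\min(d_i,\lambda)-\kappa d_i\omega_i$. As $\bar X^\top\Delta_i=U_i-E^\top\Delta_i$, we conclude that
$$
\langle\Delta_i,f_i(\lambda)\rangle\ge\gamma d_i\min(d_i,\lambda)-\mu\lambda d_i-3\kappa d_i\omega_i-\omega_i^2. \tag{18}
$$
Because $\mu\le\gamma/4$, (17) shows that every admissible $\lambda$ satisfies
$$
\gamma\lambda/2\le\|f_i(\lambda)\|\le2\kappa^2d_i+4\kappa\omega_i. \tag{19}
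$$

First suppose that $d_i\ge2^{-L}$ and $\omega_i\le\gamma d_i/(32\kappa)$. Then $3\kappa d_i\omega_i+\omega_i^2\le\gamma d_i^2/8$. For the grid point $\lambda\in(d_i/2,d_i]$, (18) gives $\langle\Delta_i,f_i(\lambda)\rangle\ge\gamma\lambda d_i/2$. This point is therefore admissible, and $\lambda_i>d_i/2$.

By (19), $\|f_i\|\le3\kappa^2d_i$ and $\lambda_i\le6\kappa^2d_i/\gamma$. Applying (18) at $\lambda_i$ gives $\langle\Delta_i,f_i\rangle\ge\gamma d_i^2/4$. Hence
$$
\Big\|\Delta_i-\frac\gamma{36\kappa^4}f_i\Big\|^2\le(1-c_1)d_i^2 .
$$

Every other row has $d_i\le2^{-L}+32\kappa\omega_i/\gamma$. By (19), its updated squared error is at most $C_*(4^{-L}+\omega_i^2)$. Sum over the rows and use (16). The final projection cannot increase the distance to $\Theta$. ∎

*Proof of Theorem 2.* Let $\mathcal G_l$ be the event that (a)–(d) hold in the first $l$ epochs. It is determined by the history through epoch $l$. By Lemma 2, $\mathcal G=\Omega\cap\mathcal G_L$ has probability at least $1-\delta$.

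It suffices to bound the expectation conditional on $\Omega$, which we denote by $\mathbb E'$. Under this law the $w_t$ remain i.i.d. and independent of the sensing matrices and noise. Assumption 1 holds, and $\|x_t\|\le B$. Define
$$
\alpha_l=\frac{\mathbb E'1_{\mathcal G_l}\|\Theta^{(l)}-\Theta\|_F^2}p,\qquad b_l=\frac{\mathbb E'1_{\mathcal G_l}\|e_{2Nl}\|^2}{Ns},\qquad\Sigma_l=\frac{\mathbb E'1_{\mathcal G_{l-1}}\sum_{t\in\text{epoch }l}\|e_t\|^2}{Ns}.
$$
Note that $b_l\le\Sigma_l$. Put $\varepsilon=(\epsilon^2+\epsilon_\xi^2)/s+4^{-L}$.

Theorem 1, applied conditionally at the start of epoch $l$, gives
$$
\Sigma_l+2\rho\tau b_l\le\frac{C\tau^4p^2}{nN}\alpha_{l-1}+2\rho\tau b_{l-1}+C_*\varepsilon. \tag{20}
$$
Since $pM^2=Ns/2$, Lemma 3 gives a constant $K_*\ge1$, independent of $N$, such that
$$
\alpha_l\le(1-c_1)\alpha_{l-1}+K_*(\Sigma_l+b_{l-1}+\varepsilon). \tag{21}
$$
Add $4K_*$ times (20) to (21), and use $b_l\le\Sigma_l$. For $N\ge C_*p^2/n$ we obtain
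$$
\alpha_l+K_*\Sigma_l+(8\rho\tau+2)K_*b_l\le\Big(1-\frac{c_1}2\Big)\alpha_{l-1}+(8\rho\tau+1)K_*b_{l-1}+C_*\varepsilon .
$$
Call the left side $\Phi_l$, with $\Sigma_0=0$. Then $\Phi_l\le(1-c_*)\Phi_{l-1}+C_*\varepsilon$ and $\Phi_0\le1$. Thus $\alpha_L+\Sigma_L\le e^{-c_*L}+C_*\varepsilon$, which proves the theorem. ∎

## Appendix C: Proof of Theorem 3

Let $r=p/2$ and
$$
\Theta=\begin{pmatrix}0&0\\ \Gamma&0\end{pmatrix},\qquad\Gamma\in\mathbb R^{r\times r}.
$$
Then $x_t=w_t+\Theta w_{t-1}$, with $w_0=0$. We condition on the private randomness of the scheme and bound the risk under a prior on $\Gamma$.

*Parts (i) and (ii).* Give $\Gamma$ independent $\mathcal N(0,v)$ entries, with $v=1/(32p)$. By the Gaussian spectral norm bound [21], the event $\mathcal B=\{\|\Gamma\|>1/2\}$ has probability at most $e^{-p}$.

Let $\mathcal H_t$ be generated by the observations and innovations through time $t$. Each frame reveals at most $n$ linear functionals of $\Gamma$. Given $\mathcal H_t$, the matrix $\Gamma$ is therefore Gaussian with covariance $v\Pi_t$, where $\Pi_t$ is an orthogonal projector. The difference $\Pi_{t-1}-\Pi_t$ is a projector of rank at most $n$. For $t\le p^2/(8n)$ we have $\operatorname{tr}\Pi_t\ge p^2/8$, so the total posterior variance of $\Gamma$ is at least $p/256$.

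In case (i), let $a$ be the first half of $w_{t-1}$, and let $K_a$ be the operator $\Gamma\mapsto\Gamma aa^\top$. It is positive semidefinite with norm at most $s$. The total posterior variance of $x_t$ is
$$
v\operatorname{tr}(\Pi_tK_a)\ge v\big(\operatorname{tr}(\Pi_{t-1}K_a)-ns\big).
$$
The projector $\Pi_{t-1}$ is determined by $A_1,\dots,A_{t-1}$ and $w_1,\dots,w_{t-2}$, so it is independent of $a$. Markov's inequality gives
$$
\mathbb E\|w_t\|_0\ge\frac s2\,\mathbb P\big(\mathrm{Bin}(p-1,\tfrac s{2p})\le s-1\big)\ge\frac s4 .
$$
By symmetry, $\mathbb EK_a\succeq\frac s{4p}I$ for $t\ge2$. The expected posterior variance of $x_t$ is thus at least $vs(p/32-n)\ge s/2048$ for $2\le t\le p^2/(8n)$.

It remains to discard $\mathcal B$. In either problem, let $Y$ be the squared error and $\mathcal V$ the total posterior variance. Conditional Gaussianity gives $\mathbb E[Y\mid\mathcal H_t]\ge\mathcal V$ and $\mathbb E[Y^2\mid\mathcal H_t]\le3\,\mathbb E[Y\mid\mathcal H_t]^2$. By Cauchy–Schwarz,
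$$
\mathbb E[Y1_{\mathcal B^c}\mid\mathcal H_t]\ge\mathcal V\Big(1-\sqrt{3\,\mathbb P(\mathcal B\mid\mathcal H_t)}\Big).
$$
Here $\mathcal V\le s/64$ in case (i) and $\mathcal V\le p/128$ in case (ii). The square root has mean at most $\sqrt3e^{-p/2}$, and $p\ge64$. So at least half of each lower bound survives. This proves (ii), and summing over $t$ proves (i).

*Part (iii).* Take $\Gamma=O/2$, with $O$ Haar distributed on $SO(r)$. We may assume that each $A_t$ has orthonormal rows.

The stacked states have covariance $\Sigma_0+\Sigma_1$. The block diagonal part $\Sigma_0\succeq I$ does not depend on $O$. The matrix $\Sigma_1$ has blocks $\Theta$ and $\Theta^\top$ next to the diagonal, and has norm $1/2$. Compare the law of the observations with the law they would have under covariance $\Sigma_0$. Since $x-\log(1+x)\le x^2$ for $|x|\le1/2$, the Kullback–Leibler divergence is at most $\sum_t\|A_t\Theta A_{t-1}^\top\|_F^2$. Averaging over $O$ bounds the mutual information between $O$ and the data by
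$$
\mathcal I\le Tn^2/(2p).
$$

By projection, we may assume that the estimate of $O$ satisfies $\|\hat O\|_F^2\le r$. Concentration on $SO(r)$ gives $\log\mathbb Ee^{\langle Z,O\rangle}\le C\|Z\|_F^2/r$ for every fixed $Z$ [24]. The Donsker–Varadhan inequality then gives $\theta\,\mathbb E\langle\hat O,O\rangle\le\mathcal I+C\theta^2$ for all $\theta>0$. Optimizing over $\theta$,
$$
\mathbb E\|\hat O-O\|_F^2\ge r-C\sqrt{\mathcal I}\ge r/2
$$
whenever $T\le cp^3/n^2$. ∎
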